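# The accuracy cost of Lipschitz-continuous output in robust exact differentiation of vector signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar signal whose second derivative is bounded by $L$ can be differentiated exactly, with optimal worst-case accuracy, and with an output having any Lipschitz constant $\gamma>L$. This paper shows that this fails for signals in $\mathbb R^d$, $d\ge2$, with Euclidean bounds. We consider estimating the $m$-th derivative when the derivative of order $n=m+1$ is bounded by $L$ and the noise by an unknown $N$, below an arbitrary known ceiling. The optimal scalar accuracy is retained, as an infimum, if $\gamma\ge\sqrt d\,L$. For $m=1$ it is attained if $\gamma\ge\min\{\sqrt d,2\}L$. As $\gamma$ decreases to $L$, however, the optimal error diverges like $L(kN/L)^{1/n}$, where $k=(1-L^2/\gamma^2)^{-1/2}$. In this limit, the best constant valid in all dimensions is exactly $1/\sin(\pi/2n)$. The lower bound holds for every causal estimator with $\gamma$-Lipschitz output, even if $N$ is known. The upper bound is achieved by differentiators that are robust, exact in fixed time, and do not know $N$.

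## I. Introduction

Velocities and accelerations are often reconstructed in real time from noisy position measurements. If the signal's second derivative is bounded by $L$, the noise-free reconstruction can be made exact in finite time, for instance by the super-twisting algorithm [1]. Under noise of amplitude $N$, every exact differentiator has a worst-case error of at least $2\sqrt{2NL}$. Seeber and Haimovich proved this bound and attained it [2], and recently extended the theory to every differentiation order [3].

An estimate that drives an actuator should also have a limited rate. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [4] showed that this requirement costs no accuracy. They pass the output of [2] through a first-order sliding-mode filter with any gain $\gamma>L$. The result is $\gamma$-Lipschitz and retains the error bound $2\sqrt{2NL}$.

These results concern scalar signals. For a moving body, the natural bounds on acceleration, noise and output rate are Euclidean, as in the multivariable super-twisting algorithm [5]. The two direct ways of carrying over [4] both lose its guarantee. Applying it to each of $d$ coordinates multiplies the error bound and the rate by $\sqrt d$. Passing an estimate through a unit-vector filter multiplies its error bound by

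$$k=\frac{\gamma}{\sqrt{\gamma^2-L^2}}.\tag{1}$$

This paper determines how much of this loss is unavoidable, for every order $m$ and with $n=m+1$.

- The optimal accuracy constant equals the scalar one if $\gamma\ge\sqrt d\,L$. At first order, $\gamma\ge2L$ also suffices, in every dimension (Theorem 1).
- For $d\ge2$, every causal estimator with $\gamma$-Lipschitz output loses a factor of order $k^{1/n}$. For $\gamma=L$, its worst-case error is infinite (Theorem 2).
- Robust exact differentiators achieve the order $k^{1/n}$. As $\gamma\to L^+$, their constant tends to $1/\sin(\pi/2n)$, which matches the lower bound for large $d$ (Theorem 3).

Hence, for $d\ge 2$, there is a critical ratio $\gamma/L>1$ below which a rate limit necessarily costs accuracy. The lower bound applies in particular to the unit-vector super-twisting differentiator, whose discontinuous gain is the Lipschitz constant of its output.

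The closest precedent for the lower bound lies in pursuit games. Rote [6] showed that a Euclidean pursuer who sees the evader's position with bounded error cannot stay within bounded distance at equal speeds. The same phenomenon underlies Problem 3 of the 2017 International Mathematical Olympiad, and faster pursuers are considered in [7]. We borrow the idea of a hidden sidestep from this game. Here only an integral of the evader's position is measured, and the sharp constant requires many overlapping sidesteps of a specific shape. That shape is the extremal of a known $L^2$ inequality on the half-line [8]. The designs use the geometry behind Kirszbraun's theorem [9], Moreau's sweeping process [10], and a scale selection in the manner of Lepski [11].

Section II states the problem. Section III gives the designs that lose no accuracy. Section IV presents the lower bound, Section V the matching design, and Section VI the conclusions. The proofs are in the Appendix.

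**Notation:** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $\|\cdot\|$ is an $L^2$ norm, and $a_+=\max\{a,0\}$. Throughout, $L>0$, $m\ge1$, $n=m+1$, $k$ is given by (1), and

$$\kappa=\frac1{\sin\frac{\pi}{2n}}.$$

## II. Preliminaries

### A. Performance measures

Let $\mathcal F_L$ be the set of functions $f:\mathbb R_{\ge0}\to\mathbb R^d$ whose $m$-th derivative is $L$-Lipschitz. Let $\mathcal F_L^R$ be the subset with $|f^{(i)}(0)|\le R$ for $0\le i\le m$. Let $\mathcal E_N$ be the set of Borel functions $\eta:\mathbb R_{\ge0}\to\mathbb R^d$ with $|\eta(t)|\le N$ for all $t$.

A *differentiator* is a causal operator $\mathcal D$ mapping $u=f+\eta$ to an estimate $y=\mathcal Du$ of $f^{(m)}$. Lower derivatives are not considered, because their rates are not bounded over $\mathcal F_L$. The following notions are adapted from [2], [4].

**Definition 1 (Worst-case error).** The worst-case error from time $t$ is

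$$M_N^R(t)=\sup_{f\in\mathcal F_L^R,\ \eta\in\mathcal E_N}\ \sup_{t'\ge t}\big|f^{(m)}(t')-[\mathcal D(f+\eta)](t')\big|.$$

**Definition 2 (Accuracy).** $\mathcal D$ has *accuracy bound* $C$ if there is $\overline N>0$ such that, for each $R\ge0$ and $N\in[0,\overline N]$, some $t$ satisfies

$$M_N^R(t)\le C\,L\,(N/L)^{1/n}.$$

The bound holds *from time $t_0$* if $t=t_0$ works for all such $R$ and $N$.

**Definition 3 (Lipschitz output).** $\mathcal D$ is *$\gamma$-Lipschitz* if there is $t_0$ such that all its outputs are $\gamma$-Lipschitz on $[t_0,\infty)$.

The case $N=0$ of Definition 2 is exactness. As in [4], the designs below output zero before a time $t_0$. Their accuracy bounds hold from $t_0$, so they are exact in fixed time. They are also robust from the beginning, meaning that $\mathcal D(f+\eta)\to\mathcal Df$ uniformly in $t$ and $f$ as $N\to0$.

### B. Optimal accuracy without a rate limit

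Define, over scalar functions $g$,

$$\Lambda_m=\lim_{T\to\infty}\sup\big\{g^{(m)}(T):\ |g|\le1,\ |g^{(n)}|\le2\text{ on }[0,T]\big\}.$$

By [3, Lemma 4.1], this limit exists and is unchanged if $g(0)=\dots=g^{(m)}(0)=0$ is imposed.

Scaling, and projecting onto a unit vector, give the following. For each $C>\Lambda_m$ there is $T_C$ such that every $g\in\mathcal F_{2L}$ with $|g|\le N$ on $[0,t]$ and $t\ge T_C(N/L)^{1/n}$, $t>0$, satisfies

$$|g^{(m)}(t)|\le CL(N/L)^{1/n}.\tag{2}$$

For $m=1$, this also holds with $C=\Lambda_1=2\sqrt2$ and $T_C=\sqrt2$ [3, Example 1].

No accuracy bound is smaller than $\Lambda_m$, by the argument of [2]. Take a nearly extremal $g$ that starts from rest at a late time. An exact differentiator answers the input $g/2$ with $g^{(m)}/2$, although the signal may be $-g/2$ and the noise $g$.

### C. Difference quotients and the sliding-mode filter

Write $D_\tau u(t)=(u(t)-u(t-\tau))/\tau$, and let $D_0$ be the left derivative. For $f\in\mathcal F_L$, the iterate $D_\tau^mf(t)$ is the mean of $f^{(m)}(t-\tau\sum_i\lambda_i)$ over $\lambda\in[0,1]^m$. It is therefore $L$-Lipschitz, and for $\eta\in\mathcal E_N$,

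$$|D^m_\tau f-D^m_\sigma f|\le\frac{mL|\tau-\sigma|}2,\qquad |D_\tau^m\eta|\le\frac{2^mN}{\tau^m}.\tag{3}$$

The vector version of the filter in [4], with a measurable target $p$, is

$$\dot y=-\gamma\frac{y-p(t)}{|y-p(t)|},\qquad y(t_0)=p(t_0).\tag{4}$$

At $y=p(t)$, the fraction stands for the closed unit ball. A Filippov solution exists [12] and is unique by monotonicity.

**Lemma 1.** Let $\gamma>L$, let $X$ be $L$-Lipschitz, and let $y$ solve (4). Then $\frac{d}{dt}|y-X|\le0$ at almost every time at which $y\ne X$ and one of the following holds:

a) $|p-X|\le|y-X|/k$;

b) $|y-X|-|p-X|\ge(L/\gamma)|y-p|>0$.

### D. Problem statement

Let $C_{m,d}(\gamma)$ be the infimum of the accuracy bounds of all $\gamma$-Lipschitz differentiators. It is nonincreasing in $\gamma$ and at least $\Lambda_m$. The main result of [4] gives $C_{1,1}(\gamma)=\Lambda_1$ for all $\gamma>L$. The problem is to determine

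i) whether $C_{m,d}(\gamma)=\Lambda_m$ is possible for $d\ge2$ and finite $\gamma$;

ii) how $C_{m,d}(\gamma)$ behaves as $\gamma$ approaches $L$.

## III. Designs without loss of accuracy

Fix $\overline N>0$. Call a pair $(g,\nu)\in\mathcal F_L\times[0,\overline N]$ *consistent at $t$* if $|u-g|\le\nu$ on $[0,t]$.

### A. Arbitrary order

Take $C$ as in (2) and $t_0=T_C(2\overline N/L)^{1/n}$. The acceptable estimates at time $t$ form the closed convex set

$$\mathcal Y(t)=\big\{y:\ |y-g^{(m)}(t)|\le CL(\nu/L)^{1/n}\text{ for all }(g,\nu)\text{ consistent at }t\big\}.$$

The first differentiator starts at the point of $\mathcal Y(t_0)$ nearest to the origin and moves only when this set pushes it:

$$y(t)\in\mathcal Y(t),\qquad-\dot y(t)\in\mathcal N_{\mathcal Y(t)}(y(t)).\tag{5}$$

Here $\mathcal N$ denotes the normal cone.

### B. First order, with a rate independent of the dimension

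For $m=1$, the architecture of [4] can be kept if the noise estimate and the window are changed. Use (4) with $t_0=4\sqrt{\overline N/L}$ and

$$\hat N(t)=\min_{g\in\mathcal F_L}\sup_{[0,t]}|u-g|,\qquad T(t)=4\sqrt{\frac{\min\{\hat N(t),\overline N\}}L},\qquad p(t)=D_{T(t)}u(t).\tag{6}$$

The minimum exists by the Arzelà–Ascoli theorem. If it is zero, $u$ has a left derivative at $t$. Since $\hat N$ is nondecreasing, $p$ is Borel measurable.

**Theorem 1.** Let $d\ge1$ and $\overline N>0$. The following statements hold for noise bounds $N\le\overline N$.

a) For every $m$ and $C>\Lambda_m$, the differentiator (5) is well defined, is $\sqrt d\,L$-Lipschitz, and has accuracy bound $C$ from time $t_0$. For $m=1$, one may take $C=2\sqrt2$.

b) For $m=1$ and $\gamma\ge2L$, the differentiator (4), (6) is $\gamma$-Lipschitz and has accuracy bound $2\sqrt2$ from time $t_0$.

## IV. Lower bounds under a rate limit

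For $d\ge2$, the derivative can move away from its estimate while drifting sideways by an amount that the noise conceals. The estimate must later spend part of its limited rate on correcting this drift. The next result quantifies the lag that accumulates.

**Theorem 2.** Let $d\ge2$, $N>0$ and $\gamma>L$. Let $\mathcal D$ be any $\gamma$-Lipschitz differentiator, which need not be exact and may depend on $N$. Then there are $f\in\mathcal F_L^0$ and $\eta\in\mathcal E_N$ such that

$$\limsup_{t\to\infty}\big|f^{(m)}(t)-[\mathcal D(f+\eta)](t)\big|\ge c\,L\Big(\frac{kN}L\Big)^{1/n}\tag{7}$$

in each of the following cases:

a) $c=\frac12(n!)^{1/n}$, with no further condition;

b) $0<c<\kappa$, $d\ge d_0$ and $\gamma\le(1+\delta_0)L$, where $d_0$ and $\delta_0>0$ depend only on $m$ and $c$.

In particular, for $d\ge2$, every $L$-Lipschitz differentiator has $M_N^0(t)=\infty$ for all $t$ and all $N>0$.

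**Remark 1.** If $N$ is known and exactness is not required, item a) is tight up to a factor $2e$ for all $m$, $d\ge2$ and $\gamma>L$. Use (4) with $p=D_\tau^mu$, $\tau=2(kN/L)^{1/n}$ and $t_0=m\tau$. Lemma 1a) with $X=D^m_\tau f$, together with (3), bounds the error by

$$\frac{mL\tau}2+\frac{2^mkN}{\tau^m}=nL\Big(\frac{kN}L\Big)^{1/n}.$$

Lengthening the window as $\gamma$ decreases thus reduces the factor $k$ to $k^{1/n}$.

## V. Asymptotically optimal design

The design in this section removes the knowledge of $N$ from Remark 1, adds exactness, and lowers the constant from $n$ to nearly $\kappa$. It is stated for $L=1$. In general, divide $u$, $\overline N$ and $\gamma$ by $L$, and multiply the output by $L$.

### A. A filter for the direction of the error

**Lemma 2.** For every $\mu>\kappa^n$ there are $\vartheta\in(0,1)$ and a real polynomial $b$ of degree $m-1$ such that $q(s)=1+(s-1)b(s)$ is Hurwitz and

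$$\frac{|b(i\omega)|^2}\vartheta+\frac{\omega^{2m}}{\mu^2}\le|q(i\omega)|^2\qquad\text{for all }\omega\in\mathbb R.\tag{8}$$

For $m=1$, one can take $b=1/\mu$ with $\mu>2$.

### B. Scale selection

Choose $K>\kappa$, $\mu\in(\kappa^n,K^n)$, and $b,q$ as in Lemma 2. For a small $\beta>0$, set

$$\varepsilon=\beta^{3/2},\qquad\rho_j=(1-4\varepsilon)^jK(k\overline N)^{1/n}\quad(j\ge0),\qquad t_0=m\rho_0.$$

Let $y(t_0)$ be the vector of least norm among the values $g^{(m)}(t_0)$, where $g\in\mathcal F_1$ minimizes $\sup_{[0,t_0]}|u-g|$.

Each scale $\rho_j$ provides two estimates of the error $f^{(m)}-y$:

$$\zeta_j=D^m_{\beta^2\rho_j/m}\,u-y,\qquad\xi_j=\frac{s^m}{q(\rho_js)}\,u-\Big(1+\frac{b(\rho_js)}{q(\rho_js)}\Big)y.\tag{9}$$

The transfer functions are proper and stable, and act by causal convolution on $\mathbb R$. For this purpose, $y$ is extended to $t<t_0$ by the constant $y(t_0)$. Likewise, $u$ is extended to $t<0$ by the polynomial of degree at most $m$ that interpolates it at $0,\rho_j,\dots,m\rho_j$.

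Let $v_j$ be the projection of $\xi_j$ onto the ball with center $\zeta_j$ and radius $\beta\rho_j$. Let $\chi_j=\chi(|\zeta_j|/\rho_j)$, where $\chi$ is $0$ up to $1-2\varepsilon$, is $1$ from $1-\frac32\varepsilon$ on, and is affine in between. With the scales $0,\dots,J$, the output $y^J$ is the solution of

$$\dot y=\gamma\sum_{j=0}^J\chi_j\prod_{i<j}(1-\chi_i)\,\frac{v_j}{|v_j|},\qquad t\ge t_0,\tag{10}$$

where terms with $\chi_j=0$ are omitted. The output thus follows the coarsest scale that detects an error of its own size.

Where $\chi_j>0$, the norm $|v_j|$ is bounded away from zero. The right-hand side of (10) is therefore Lipschitz in $y$ and in the filter states. Hence $y^J$ is unique, causal and $\gamma$-Lipschitz.

Finally, define $y(t)$ as the limit of the bounded sequence $y^J(t)$ along one fixed free ultrafilter on $\mathbb N$. This preserves causality and the Lipschitz constant.

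**Theorem 3.** For every $c>\kappa$ there are $K$, $\mu$, $b$, $\beta$ and $\delta_0>0$, depending only on $m$ and $c$, with the following property. For all $d\ge1$, $\overline N>0$ and $L<\gamma\le(1+\delta_0)L$, the above differentiator is $\gamma$-Lipschitz and has accuracy bound $ck^{1/n}$ from time $t_0$, for all $N\le\overline N$.

**Remark 2.** The limit in $J$ is needed only to cover arbitrarily small noise. For $L=1$, the proof bounds the error of $y^J$ by $\max\{c(kN)^{1/n},2\rho_J\}$.

**Corollary 1.** For every $m\ge1$, the following statements are true.

a) The best dimension-independent accuracy satisfies

$$\lim_{\gamma\to L^+}\ \sup_d\ \frac{C_{m,d}(\gamma)}{k^{1/n}}=\frac1{\sin\frac\pi{2n}}.$$

b) For all $d\ge2$ and $\gamma>L$, the ratio $C_{m,d}(\gamma)/k^{1/n}$ lies between two positive constants that depend only on $m$.

c) The critical ratio $\Gamma_{m,d}=\inf\{\gamma/L\ge1:C_{m,d}(\gamma)=\Lambda_m\}$ equals $1$ for $d=1$ and lies in $(1,\sqrt d\,]$ for $d\ge2$. Moreover, $\Gamma_{1,d}\le2$.

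For first-order differentiation, item a) says that the constant $2\sqrt2$ of [4] is replaced asymptotically by $\big(2L/(\gamma-L)\big)^{1/4}$. By Theorem 2a), at least half of this value is already unavoidable in the plane.

## VI. Conclusions

A Lipschitz constant arbitrarily close to $L$ is compatible with optimal accuracy only in dimension one. For vector signals with Euclidean bounds, optimal accuracy survives above a critical rate. As the rate approaches $L$, the optimal error diverges with exponent $1/(2m+2)$, and its best dimension-independent constant was found for every order.

The exact critical ratio and the asymptotic constant for a fixed $d\ge2$ were only bounded. The design of Section V establishes the limit of performance, and its parameters were not optimized for implementation.

## Appendix

All signals are divided by $L$, so that $L=1$. Write $\delta=\gamma-1$. Then $k^{-2}\le2\delta$, and $2\delta k^2\to1$ as $\delta\to0$.

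### A. Auxiliary lemmata

Let $B$ be the Butterworth polynomial with $B(0)=1$ and roots $\kappa e^{i\pi(2j+n-1)/(2n)}$, $j=1,\dots,n$. It is Hurwitz and satisfies

$$B(s)B(-s)=1+(-1)^n\Big(\frac s\kappa\Big)^{2n},\qquad B'(0)=\frac1\kappa\sum_{j=1}^n\sin\frac{(2j-1)\pi}{2n}=1.\tag{11}$$

**Lemma 3** (cf. [8])**.** There is a smooth $G:\mathbb R_{\ge0}\to\mathbb R$, decaying exponentially with all its derivatives, such that

$$G^{(m)}(0)=-1,\qquad\|G^{(n)}\|^2+\kappa^{2n}\|G\|^2=1.$$

*Proof.* Let $\psi$ have the Laplace transform $(1-1/B(s))/s$. Expanding at $s=\infty$ gives $\psi(0)=1$ and $\psi^{(j)}(0)=0$ for $1\le j\le m$. Evaluating at $s=0$ gives $\int_0^\infty\psi=1$.

Let $G$ be the decaying solution of $G^{(n)}=\psi$. Then $G^{(m)}(0)=-1$. Since $B(d/dt)G=0$, (11) gives $(-1)^n\psi^{(n)}=-\kappa^{2n}G$. Integrating by parts $n$ times yields

$$\|\psi\|^2=\int_0^\infty G^{(n)}\psi=1-\kappa^{2n}\|G\|^2.\qquad\blacksquare$$

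**Lemma 4.** Let $1\le M\le d-1$, $h>0$ and $\gamma>1$. Let $g:[0,Mh]\to\mathbb R$ be smooth, with $g(0)=\dots=g^{(m)}(0)=0$. Suppose that, for $t\in[0,h]$,

$$\sum_{i=0}^{M-1}g(t+ih)^2\le N^2,\qquad W(t):=\sum_{i=0}^{M-1}g^{(n)}(t+ih)^2\le1.$$

Define

$$V=|g^{(m)}(Mh)|,\qquad\ell=\int_0^h\big(\gamma-\sqrt{1-W}\big)dt,\qquad\Phi^*=\begin{cases}\dfrac{V^2+\ell^2}{2\ell}&\text{if }V\ge\ell,\\[1mm] V&\text{otherwise.}\end{cases}$$

Then, for every $\gamma$-Lipschitz differentiator, some $f\in\mathcal F_1^0$ and $\eta\in\mathcal E_N$ make the left-hand side of (7) at least $\Phi^*$. Moreover, $\Phi^*\ge V^2/(2\ell)$.

*Proof.* Extend $g$ by zero to the left, and by its Taylor polynomial of degree $m$ to the right. Let $t_i=t_0+ih$, with $t_0$ from Definition 3. We construct

$$f(t)=f_0(t)+\sum_{j\ge0}\varsigma_ja_j\,g(t-t_j),\qquad\eta(t)=-\sum_{j:\ t_j<t\le t_{j+M}}\varsigma_ja_j\,g(t-t_j),$$

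with unit vectors $a_j$, signs $\varsigma_j$, and $f_0=0$ on $[0,t_0]$. The input $u=f+\eta$ does not depend on $\varsigma_j$ up to and including time $t_{j+M}$. This sign may therefore be chosen after $y(t_{j+M})$ is known.

*Construction.* Put $z=f^{(m)}-y$. Let $P_i$ be the orthogonal projection onto the complement of the vectors $a_j$ with $i-M<j<i$. Its range has dimension at least $d-M+1\ge2$.

Suppose that $f_0$ has been chosen on $[0,t_i]$, together with $a_j$ for $j<i$ and $\varsigma_j$ for $j\le i-M$. Then $P_iz(t_i)$ is determined, because $P_i$ removes all terms with undecided signs. Let $\Phi_i=|P_iz(t_i)|$. Choose orthonormal vectors $e_i,a_i$ in the range of $P_i$ with $P_iz(t_i)=\Phi_ie_i$, and set

$$f_0^{(n)}(t)=\sqrt{1-W(t-t_i)}\;e_i\qquad\text{on }(t_i,t_{i+1}].$$

The vectors $e_i$ and $a_j$, $i-M<j\le i$, are orthonormal. Hence $|f^{(n)}|\le1$ and $|\eta|\le N$ on this interval. Since $y$ is $\gamma$-Lipschitz,

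$$\langle e_i,z(t_{i+1})\rangle\ge\Phi_i-\ell.$$

If $j=i+1-M\ge0$, then $\langle a_j,z(t_{i+1})\rangle$ equals $\varsigma_jg^{(m)}(Mh)$ plus a number that is already determined. Choose $\varsigma_j$ so that this sum has modulus at least $V$.

*Growth of the error.* The orthonormal vectors $e_i$ and $a_{i+1-M}$ lie in the range of $P_{i+1}$. Therefore

$$\Phi_{i+1}\ge\sqrt{(\Phi_i-\ell)_+^2+V^2}\qquad\text{for }i\ge M-1.$$

The right-hand side is a continuous nondecreasing function of $\Phi_i$ whose only fixed point is $\Phi^*$. Its iterates starting from zero increase to $\Phi^*$. Thus $\liminf_i|z(t_i)|\ge\Phi^*$. The last claim is immediate from the definition of $\Phi^*$. ∎

### B. Proofs of all results

**Proof of Lemma 1.** In both cases $y\ne p$. Let $\alpha$ be the angle between $y-X$ and $y-p$. Then $\frac d{dt}|y-X|\le1-\gamma\cos\alpha$.

In case a), $\alpha$ is acute and $\sin\alpha\le1/k$, so $\cos\alpha\ge1/\gamma$. In case b),

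$$|y-p|\cos\alpha\ge|y-X|-|p-X|\ge|y-p|/\gamma.\qquad\blacksquare$$

**Proof of Lemma 2.** Write $B=1+s+s^2b_0$ and set $q_0=1+(s-1)b_0$. Comparing the coefficients of $s^2$ in (11) gives $b_0(0)=q_0(0)=\frac12$. Also,

$$(1-s)B(s)=1-s^2q_0(s).$$

On the imaginary axis, $|(1-s)B|\ge1$, with equality only at $s=0$. For $0\le\lambda<1$, the polynomial $(1-s)B-\lambda$ therefore has exactly one root in the open right half-plane, as it does for $\lambda=0$. Since $(1-s)B=1-s^2/2+O(s^3)$, this root tends to $0$ as $\lambda\to1$. By continuity of roots, $q_0$ has no root in the open right half-plane. It has none on the imaginary axis either, so it is Hurwitz.

For any $b$, with $q=1+(s-1)b$ and $s=i\omega$, direct expansion gives

$$|q|^2-|b|^2=1+2\operatorname{Re}\big((s-1)b\big)+\omega^2|b|^2=\frac{|1+s+s^2b|^2-1}{\omega^2}.$$

For $b=b_0$, this equals $\omega^{2m}/\kappa^{2n}$ by (11). For $b=(1-\theta)b_0$, it therefore equals

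$$\theta+(1-\theta)\frac{\omega^{2m}}{\kappa^{2n}}-\theta(1-\theta)\omega^2|b_0|^2.$$

There is a constant $C_0$ with $\omega^2|b_0|^2\le\frac12+C_0\omega^{2m}$. Hence, for small $\theta>0$, the polynomial $q$ is Hurwitz and

$$|q|^2-|b|^2-\omega^{2m}/\mu^2\ge c_0(1+\omega^{2m})\ge c_1|b|^2$$

for some $c_0,c_1>0$. Take $\vartheta=1/(1+c_1)$. ∎

**Proof of Theorem 1.** *Item a).* Fix $t\ge t_0$. If no pair is consistent at $t$, then $\mathcal Y(t)=\mathbb R^d$. Otherwise, let $H$ be the closure of the set of points $(x,r)=(g^{(m)}(t),C\nu^{1/n})$ over all consistent pairs.

Apply (2) to the difference of two consistent signals. This gives $|x-x'|^n\le r^n+r'^n$ on $H$. Since $n\ge2$,

$$|x-x'|^2\le r^2+r'^2.\tag{12}$$

In particular, $H$ is compact. The convex function $F_t(y)=\max_H(|y-x|-r)$ satisfies $\mathcal Y(t)=\{F_t\le0\}$.

Suppose $F_t(y)>0$. Then $\partial F_t(y)$ is the convex hull of the unit vectors $(y-x)/|y-x|$ at the maximizers. These maximizers satisfy $|y-x|>r$, so by (12) the unit vectors have pairwise nonnegative inner products. A convex combination of $l$ of them thus has squared norm at least $1/l$.

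In particular, $0\notin\partial F_t(y)$. The element of least norm therefore lies in a supporting hyperplane. By Carathéodory's theorem, it is a convex combination of at most $d$ of the unit vectors. Every subgradient consequently has norm at least $1/\sqrt d$.

Given $y$ and $0<a<1/\sqrt d$, minimize $F_t(y')_++a|y'-y|$ over $y'$. The subgradient bound excludes a minimizer with $F_t(y')>0$. Hence $\mathcal Y(t)$ is nonempty, and letting $a\to1/\sqrt d$ gives

$$\operatorname{dist}(y,\mathcal Y(t))\le\sqrt d\,F_t(y)_+.$$

Now let $t_0\le t'\le t$ and $y\in\mathcal Y(t')$. A pair consistent at $t$ is also consistent at $t'$, so $F_t(y)\le t-t'$. Therefore

$$\sup_{y\in\mathcal Y(t')}\operatorname{dist}(y,\mathcal Y(t))\le\sqrt d\,(t-t').$$

Moreau's theorem [10] states that, for nonempty closed convex sets with this one-sided bound, (5) has a unique absolutely continuous solution, and that this solution is $\sqrt d$-Lipschitz. Uniqueness implies causality. The true pair $(f,N)$ is always consistent, so $y(t)\in\mathcal Y(t)$ gives the accuracy bound.

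*Item b).* Let $(g,\nu)$ be consistent at $t\ge t_0$, and let $T(t)\le\sigma\le t_0$. Write $u$ as a minimizer in (6) plus a residual bounded by $\hat N$. The moduli of the coefficients of $D_T-D_\sigma$ sum to at most $2/T$. Hence (3) gives

$$|D_Tu-D_\sigma u|\le\frac{\sigma-T}2+\frac{2\hat N}T=\frac\sigma2-\frac32\sqrt{\hat N}.$$

It follows that

$$|p-D_\sigma g|\le\frac\sigma2+\frac{2\nu}\sigma-\frac32\sqrt{\hat N}.\tag{13}$$

These bounds also hold for $\hat N=0$, and for $\sigma=\nu=0$, with $0/0=0$.

We first show that

$$|y-p|\le3\sqrt{\hat N}.\tag{14}$$

For a consistent pair, define the excess

$$\psi_{g,\nu}=|y-D_{4\sqrt\nu}\,g|-\tfrac52\sqrt\nu.$$

It is $(\gamma+1)$-Lipschitz, and it is nonpositive at $t_0$ by (13). Fix a horizon $t_1$. Let $\Psi<\infty$ be the supremum of $\psi_{g,\nu}(t)_+$ over $t\in[t_0,t_1]$ and all pairs consistent at $t$. Using a minimizer in (6) as the pair gives

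$$|y-p|\le\Psi+\tfrac52\sqrt{\hat N}+\frac{2\hat N}T=\Psi+3\sqrt{\hat N}.$$

Suppose $\Psi>0$, and let $X=D_{4\sqrt\nu}\,g$. Whenever a consistent pair has $\psi_{g,\nu}\ge\Psi/2$, (13) yields

$$|y-X|-|p-X|\ge\tfrac12\Psi+\tfrac32\sqrt{\hat N}\ge\tfrac12|y-p|.$$

In particular $y\ne p$. Since $\gamma\ge2$, Lemma 1b) shows that the excess does not increase at such times. Every excess thus stays at most $\Psi/2$ while its pair is consistent, contradicting the definition of $\Psi$. Hence $\Psi=0$, which proves (14).

Now consider the true pair $(f,N)$. If $N=0$, then (14) gives $y=\dot f$. Otherwise, put $\sigma=\sqrt{2N}$ and $X=D_\sigma f$. We claim that $|y-X|\le\frac32\sigma$, and distinguish two cases at each time.

- If $T\le\sigma$, then (13) gives $|p-X|\le\frac32\sigma-\frac32\sqrt{\hat N}$. By (14), Lemma 1b) applies whenever $|y-X|>\frac32\sigma$.
- If $T>\sigma$, then $T\le4\sqrt N=2\sqrt2\,\sigma$. By (3) and convexity in $T$,
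 $$|p-X|\le\frac{T-\sigma}2+\frac{\sigma^2}T\le1.27\,\sigma<\frac{\sqrt3}2\cdot\frac32\sigma.$$
 Since $1/k\ge\sqrt3/2$, Lemma 1a) applies whenever $|y-X|>\frac32\sigma$.

In both cases the claim holds at $t_0$, where $y=p$. It therefore holds for all $t\ge t_0$. Finally, (3) gives $|y-\dot f|\le2\sigma=2\sqrt{2N}$. ∎

**Proof of Theorem 2.** *Item a).* Apply Lemma 4 with

$$M=1,\qquad g(t)=\frac{t^n}{k\,n!},\qquad h=(n!\,kN)^{1/n}.$$

Then $W=k^{-2}$, $V=h/k$, and $\ell=h(\gamma-1/\gamma)=h\gamma/k^2$. If $\gamma\le\sqrt2$, then $V\ge\ell$ and $\Phi^*=h\gamma/2$. Otherwise $k<\sqrt2$ and $\Phi^*=h/k$. In both cases $\Phi^*\ge h/2$.

*Item b).* Multiply the function in Lemma 3 by a smooth cutoff placed sufficiently far out. This gives a function $G$, supported in some $[0,\tau]$, with

$$G^{(m)}(0)=-1,\qquad\|G^{(n)}\|^2+\kappa^{2n}\|G\|^2<\kappa/c.$$

Let $S=\max_{0\le t\le\tau/M}\sum_{i=0}^{M-1}G(t+i\tau/M)^2$. By convergence of Riemann sums, $S\tau/M\to\|G\|^2$ as $M\to\infty$. Fix $M$ so that

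$$Q:=\|G^{(n)}\|^2+\kappa^{2n}S\tau/M<\kappa/c,$$

and set $d_0=M+1$. Apply Lemma 4 with

$$T=\kappa(kN)^{1/n},\qquad h=\frac{T\tau}M,\qquad g(t)=\frac N{\sqrt S}\,G\Big(\tau-\frac tT\Big).$$

The noise condition holds by the definition of $S$. Also $W=O(k^{-2})$, uniformly in $N$, so $W\le1$ for small $\delta$. Furthermore,

$$V^2=\frac{T^2}{S\kappa^{2n}k^2},\qquad2\ell=2\delta h+(1+o(1))\int_0^hW=(1+o(1))\frac{TQ}{S\kappa^{2n}k^2}$$

as $\delta\to0$, again uniformly in $N$. Thus $\Phi^*\ge(1+o(1))T/Q$, which exceeds $c(kN)^{1/n}$ for small $\delta$.

For the last statement, an $L$-Lipschitz differentiator is $\gamma$-Lipschitz for every $\gamma>L$. Let $\gamma\to L^+$ in item a). ∎

**Proof of Theorem 3.** Fix $K\in(\kappa,c)$, then $\mu\in(\kappa^n,K^n)$, and then $b,q,\vartheta$ from Lemma 2. Below, $C'$ and $c'$ denote positive constants that depend only on these choices and on $m$. We choose $\beta$ small first, and then $\delta_0\le\beta$ small.

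Let $z=f^{(m)}-y^J$ and $\rho^*=K(kN)^{1/n}\le\rho_0$. Let $j$ be the largest index in $\{0,\dots,J\}$ with $\rho_j\ge\rho^*$. We will prove

$$|z(t)|<(1+\varepsilon)\rho_j\qquad\text{for all }t\ge t_0.\tag{15}$$

Since $\rho_j\le\max\{\rho^*/(1-4\varepsilon),\rho_J\}$, this gives the bound in Remark 2 for small $\beta$. The theorem follows by taking the limit in $J$.

*Step 1: reduction to one scale.* The signal used for initialization differs from $f$ by at most $2N$ on $[0,t_0]$. For small $\delta_0$, (3) with $\tau=N^{1/n}$ gives

$$|z(t_0)|\le(m+2^n)N^{1/n}\le(1-\varepsilon)\rho_j.$$

For $N=0$, this holds because $z(t_0)=0$.

If (15) fails, there is an interval $I=[t_a,t_b]$ on which $|z|/\rho_j$ stays in $[1-\varepsilon,1+\varepsilon]$ and passes from the lower to the upper endpoint.

For $i\le j$, we have $N/\rho_i^n\le1/(K^nk)$. Hence (3) gives $|\zeta_i-z|\le\beta^2\rho_i$ for small $\delta_0$. As $\beta^2\le\varepsilon/2$, it follows that $\chi_j=1$ and $\chi_i=0$ for all $i<j$ throughout $I$.

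Measure time, $y$ and $z$ in units of $\rho_j$, and $f$ and $u$ in units of $\rho_j^n$. Drop the indices $j$ and $J$. On $I$,

$$\dot y=\gamma\frac v{|v|},\qquad|\zeta-z|\le\beta^2,\qquad|v-z|\le2\beta.$$

The rescaled noise bound $\nu$ satisfies $\nu^2\le2\delta/K^{2n}$.

*Step 2: balance for the error norm.* Put $w=f^{(n)}$, $r=|z|$ and $\varphi=z/r$. Let $\Pi(t)$ be the projection orthogonal to $\varphi(t)$, and let $\alpha$ be the angle between $v$ and $z$. With norms taken over $I$, define

$$A=\|w-\varphi\|,\qquad S=\|\sin\alpha\|.$$

Since $|w|\le1$, we have $\langle\varphi,w\rangle\le1-\frac12|w-\varphi|^2$. Also $\alpha\le C'\beta$. Integrating $\dot r=\langle\varphi,w\rangle-\gamma\cos\alpha$ over $I$ therefore gives

$$2\varepsilon\le-\delta|I|-\tfrac12A^2+\tfrac12(1+C'\beta)S^2.\tag{16}$$

Moreover, $\dot\varphi=\Pi(w-\dot y)/r$, so

$$\|\dot\varphi\|\le C'(A+S).\tag{17}$$

*Step 3: the filter error.* Extend $f$ to negative times by its Taylor polynomial of degree $m$, and put $\eta=u-f$ there. Then $|\eta(t)|\le C'(1+|t|)^m$ for $t<0$. The extended $z$ is $3$-Lipschitz on $\mathbb R$, so all convolutions below converge.

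From (9), $s^mf=z+y$ and $q=1+(s-1)b$, we obtain

$$\xi-z=-\frac bq\,(w-z)+\frac{s^m}q\,\eta.$$

On $I$, split the right-hand side as $e_0+e_1+e_2$. Here $e_0$ is the response to the inputs before $t_a$, and

$$e_1=-\frac bq\big[\mathbf 1_I(w-\varphi)\big]+\frac{s^m}q\big[\mathbf 1_I\eta\big],\qquad e_2=-\frac bq\big[\mathbf 1_I(1-r)\varphi\big].$$

The kernels decay exponentially, and the inputs at times $t'<t_a$ are bounded by $C'(1+t_a-t')^m$. Hence $|e_0(t)|\le C'e^{-c'(t-t_a)}$, and

$$\big\|\min\{|e_0|,2\beta\}\big\|^2\le C'\beta^2\ln(1/\beta).\tag{18}$$

By (8), the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|e_1\|^2\le\vartheta A^2+\mu^2\nu^2|I|.\tag{19}$$

Clearly $|e_2|\le C'\varepsilon$. Its transverse part is smaller. Indeed, $|\Pi(t)\varphi(t')|\le\int_{t'}^t|\dot\varphi|$ for $t'\le t$, so

$$|\Pi e_2|(t)\le C'\varepsilon\int_{t_a}^te^{-c'(t-t')}|\dot\varphi(t')|\,dt'.$$

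Young's inequality and (17) give

$$\|\Pi e_2\|\le C'\varepsilon(A+S).\tag{20}$$

*Step 4: the effect of the projection.* If $v=\xi$, then $|\Pi v|\le|e_0|+|e_1|+|\Pi e_2|$.

Otherwise $|\xi-\zeta|>\beta$, which implies

$$|e_0+e_1|\ge\beta-\beta^2-C'\varepsilon\ge\beta/2.$$

Hence $|e_2|\le C'\sqrt\beta\,|e_0+e_1|$. The ball onto which $\xi$ is projected contains $z$, so

$$|\Pi v|\le|v-z|\le|\xi-z|\le(1+C'\sqrt\beta)(|e_0|+|e_1|).$$

In both cases, $|\Pi v|\le2\beta$ and $|v|\ge1-3\beta$. Therefore

$$\sin\alpha\le(1+C'\sqrt\beta)\big(|e_1|+\min\{|e_0|,2\beta\}+|\Pi e_2|\big).$$

Take norms, use (18) and (20), and move the term $C'\varepsilon S$ to the left. This yields

$$S\le(1+C'\sqrt\beta)\|e_1\|+C'\varepsilon A+C'\beta\sqrt{\ln(1/\beta)}.$$

Squaring with $(a+a')^2\le(1+\beta^{1/4})a^2+2\beta^{-1/4}a'^2$ gives

$$S^2\le(1+C'\beta^{1/4})\|e_1\|^2+C'\beta A^2+C'\beta^{7/4}\ln(1/\beta).$$

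*Step 5: contradiction.* Insert this bound and (19) into (16), and use $\nu^2\le2\delta/K^{2n}$:

$$2\beta^{3/2}\le-\Big(1-\frac{\mu^2}{K^{2n}}-C'\beta^{1/4}\Big)\delta|I|-\frac{1-\vartheta-C'\beta^{1/4}}2A^2+C'\beta^{7/4}\ln\frac1\beta.$$

For small $\beta$, the first two terms on the right are nonpositive and the last is smaller than $2\beta^{3/2}$. This contradiction proves (15). None of the constants depends on $d$, $J$, $N$ or $\overline N$. ∎

**Proof of Corollary 1.** Item a) combines Theorem 2b) and Theorem 3.

In item b), the lower bound is Theorem 2a). The upper bound follows from Theorem 3 for $\gamma\le(1+\delta_0)L$. For larger $\gamma$, it follows from $k\ge1$ and the monotonicity of $C_{m,d}$.

In item c), the upper bounds are given by Theorem 1. For $d\ge2$, Theorem 2a) gives $C_{m,d}(\gamma)>\Lambda_m$ whenever $k>(2\Lambda_m)^n/n!$. This holds for all $\gamma$ sufficiently close to $L$, so $\Gamma_{m,d}>1$. ∎
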